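# Worst and Best Timelines for Spread in an Undirected Dynamic Network

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An aggregate network records who met whom, but not when. Habiba and Berger-Wolf asked what it determines about the worst and the best dynamic scenarios behind it. We study this question for the independent cascade model with undirected contacts and no recovery.

Our main result is a lower bound on the expected spread that holds for every order of the contacts. If the average weighted degree is $c$ and nobody has two simultaneous contacts, then $k$ random seeds activate at least $ke^c$ individuals in expectation, up to an explicit correction for dense groups. A second correction covers simultaneous contacts. For regular aggregates with sufficiently weak ties, it follows that a random order is asymptotically the worst order. With sufficiently weak ties and no simultaneous contacts, the best single seed attains the spectral radius as its exponent.

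For the complete aggregate on $n$ individuals with equal probabilities, every ordering gives linear expected spread once $c\ge(1+\epsilon)\log n$, and the constant $1$ is sharp. The best ordering gives linear expected spread from $c=\Theta(\sqrt{\log n})$ onward.

## 1 Introduction

This paper concerns how much the order of interactions can change the outcome of a spreading process. Contact data often come without reliable times, and we would like estimates that remain valid whatever those times were.

Kempe *et al.* [9] studied the choice of influential individuals in a static network. Habiba and Berger-Wolf [7] carried the problem to dynamic networks and found experimentally that the aggregate network can greatly overestimate an independent cascade. They closed by proposing to estimate analytically the worst and the best dynamic scenarios consistent with a given aggregate. We take up that proposal, with "worst" meaning least spread.

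Sharp results are known when the order is random. For a randomly ordered random graph, Casteigts *et al.* [3] showed that a typical individual begins to reach a typical target at average degree $\log n$. Broutin *et al.* [1] studied the lengths of the paths involved, and Burova *et al.* [2] treated block models. Horn and Magdon-Ismail [8] found the same threshold for one particular directed order.

Much less is known for arbitrary orders. Enright *et al.* [4] showed that ordering the edges to minimize the largest reachable set is NP-hard. Graham and Kleitman [6] showed that every order of the complete graph contains a long increasing trail, but a single trail does not give exponential growth. For linearized epidemic equations, Speidel *et al.* [15] conjectured that a temporal network always produces at least the growth of its time average, and Mierczyński [14] proved related lower estimates for cooperative linear systems. Linearization ignores repeated arrivals at the same individual and so overestimates the cascade. It therefore gives no lower bound on the actual spread. The spectral bounds of Lemonnier *et al.* [11] for static networks are also upper bounds.

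We prove a lower bound for the cascade itself, for every undirected aggregate and every timeline (Theorem 1). Apart from simultaneous contacts, it says that the only obstacle to growth by a factor $e^c$ is the presence of dense groups, and these are visible in the aggregate. We also give a version with the spectral radius in place of $c$ (Theorem 2). In consequence, the degree $(1+\epsilon)\log n$ that gives linear expected spread for a random order of the complete network gives it for *all* orders, and the same holds on regular aggregates with vanishing second eigenvalue. To our knowledge these are the first such bounds for arbitrary orders. In the other direction, we bound the best case by the Frobenius norm of the aggregate, and show that on the complete network the resulting exponent has the right order (Theorem 3).

Several ingredients have precedents. Keeping a moving mass uniformly distributed is the idea of Friedgut's pedestrian proof of the Graham–Kleitman theorem (see [10]). Our weights resemble the additive martingales and size biasing used for branching processes [13]. One second moment step is Garsia's argument [5], and summing a profile over set sizes is familiar from mixing times [12].

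## 2 Definitions and Preliminaries

### 2.1 Dynamic Network

**Definition 1** *An* aggregate network *consists of a set $V$ of $n\ge2$ individuals and a finite nonempty multiset of* contacts. *A contact is an unordered pair of distinct individuals together with a probability in $(0,1]$. A* timeline *assigns a timestep to each contact, with different timesteps for contacts of the same pair. It is* serial *if no individual has two contacts in one timestep.*

Every linear ordering of the contacts is a serial timeline. We write $p^t_{uv}$ for the probability of the contact between $u$ and $v$ at timestep $t$, or $0$ if there is none. The *aggregate matrix* $P_{uv}=\sum_t p^t_{uv}$ does not depend on the timeline. In the *complete network*, every pair has one contact and all contacts have the same probability $p$.

### 2.2 Model of Spread

We use the dynamic independent cascade model of [7]. A seed set $A$ is active initially. An individual $u$ who is active at the start of timestep $t$ activates each inactive $v$ independently with probability $p^t_{uv}$. Active individuals remain active.

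Equivalently, each contact is *live* independently with its probability. The final active set consists of $A$ and everyone reachable from $A$ along live contacts with strictly increasing timesteps. Let $\sigma(A)$ be its expected size. Let $\sigma_k$ be the average of $\sigma(A)$ over all sets of size $k$, and let $\sigma^*=\max_s\sigma(\{s\})$. Monotonicity and the union bound give $\sigma_1\le\sigma_k\le k\sigma_1$.

### 2.3 Network Parameters

Let $c=\frac1n\sum_{u,v}P_{uv}$ be the average weighted degree, $\lambda$ the largest eigenvalue of $P$, and $\beta=\max_{u,v}P_{uv}$ the strongest tie. The aggregate is *regular* if all row sums of $P$ equal $c$, in which case $\lambda=c$. Logarithms are natural.

**Definition 2** *For $2\le j\le n$, let*
$$\delta(j)=\max_{|U|=j}\binom j2^{-1}\sum_{\{u,v\}\subseteq U}P_{uv}$$
*be the largest average tie within a group of $j$ individuals, and let $\delta(j)=0$ for $j>n$. The* density profile *is $\Lambda(M)=\delta(2)+\dots+\delta(M+1)$, with $\Lambda(0)=0$ and linear interpolation between integers.*

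The average tie in a set of size $j+1$ is the mean of the averages in its subsets of size $j$. Hence $\delta$ is nonincreasing. It follows that $\Lambda$ is nondecreasing and concave, and that $\Lambda(M)\le\beta M$.

**Definition 3** *The* concurrency *of a timeline with respect to a nonnegative unit vector $x$ is*
$$\kappa(x)=\sum_t\sum_u\sum_{v\ne w}p^t_{uv}\,p^t_{uw}\,x_vx_w,$$
*where the last sum is over ordered pairs. We write $\kappa$ when $x$ is constant.*

Serial timelines have zero concurrency. If each individual's probabilities sum to at most $\eta$ in every timestep, then $\kappa\le\eta c$.

## 3 Problem Statement

**Given:** an aggregate network.

**Find:** bounds on the expected spread that hold for all its timelines.

**Objective:** match these bounds with particular timelines.

Throughout, $C=4608$. We have not tried to optimize this constant.

**Theorem 1** *For every aggregate network, every timeline and every $1\le k\le n$,*
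$$\log\frac{\sigma_k}{k}+C\,\Lambda(\sigma_k)+2\kappa\ \ge\ c .$$

**Theorem 2** *Let $x$ be a nonnegative unit eigenvector of $P$ for $\lambda$. For every timeline,*
$$\log\sigma^*+8(1+\lambda)\sqrt{\lambda\beta\sigma^*}+2\kappa(x)\ \ge\ \lambda .$$
*In particular, if $\beta(1+\lambda)^3e^\lambda\to0$, then every serial timeline has $\sigma^*\ge(1-o(1))e^\lambda$.*

**Theorem 3**

*(a) Every aggregate network has a serial timeline with $\sigma_k\le ke^\lambda$ for all $k$. The same bound holds on average over a uniformly random ordering.*

*(b) Every timeline has $\sigma_1\le\exp(1+3\|P\|_F^2)$, where $\|P\|_F^2=\sum_{u,v}P_{uv}^2$.*

*(c) There is an absolute constant $c_0>0$ such that every complete network with $c\ge500$ has a serial timeline with $\sigma_1\ge\min\{e^{c_0c^2},\,n/128\}$.*

Section 4 proves Theorems 1 and 2, and Section 5 proves Theorem 3. Section 6 derives the sharp statements announced in the abstract.

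## 4 Lower Bounds for Every Timeline

### 4.1 The Overall Approach

We place random weights on active individuals and move the weights along contacts. The movement is balanced so that each individual's expected weight never changes. Every contact then has the same expected weight available to it, whenever it is scheduled.

Each unit of weight moved adds essentially one unit of entropy, and the entropy is at most the logarithm of the spread. The main task is to bound the movement lost when both ends of a contact already carry comparable weights.

#### 4.1.1 Small steps.

We treat two settings together. Each specifies a positive unit vector $x$, a random seed set of size $k$, and a cutoff $M$.

* **(U)** The vector $x$ is constant, the seed set is a uniformly random $k$-set, and $M=\infty$.
* **(E)** The vector $x$ is the eigenvector of Theorem 2, $k=1$, the seed is $s$ with probability $x_s^2$, and $M$ is a positive real number. The support of $x$ is a union of components of the aggregate, and we discard the other components.

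Fix $0<\epsilon\le1/10$. Replace each contact of probability $p$ by $N$ *steps* of probability $p/N$ in the same timestep. Number the steps $1,\dots,m$ consistently with time. Choose $N$ so large that each step $i$, with ends $u,v$ and probability $p_i$, satisfies
$$p_i\max(x_u/x_v,\ x_v/x_u)\le\epsilon.$$

Let $\xi_i$ be independent indicators that the steps are live. Let $\mathcal F_i$ be generated by the seed set and $\xi_1,\dots,\xi_i$. Let $S$ be the final active set, where paths must still have strictly increasing timesteps. Since $1-(1-p/N)^N\le p$, this refinement can only decrease the spread of any seed set. The symbols $\sigma$, $P$ and $\kappa$ continue to refer to the original network.

We write $\sum_{i,(u,v)}$ for a sum over all steps and both orderings of their ends. Thus $\sum_{i,(u,v)}p_ix_ux_v=x^{\mathsf T}Px$, which equals $c$ in (U) and $\lambda$ in (E).

#### 4.1.2 The weights.

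Initially $Z_v=1/k$ for seeds and $Z_v=0$ otherwise. Put $y_v=Z_v/x_v$, and let $W_i$ be the value of $\sum_vZ_v$ after step $i$. Call $v$ a *carrier* if $Z_v>0$.

At step $i$ with ends $u,v$, we say that $u$ *can feed* $v$ if the following hold just before the step:

* **(F1)** $y_u>0$ and $y_v\le y_u/4$;
* **(F2)** $v$ is a carrier, or $u$ was a carrier when the current timestep began;
* **(F3)** there are fewer than $M$ carriers.

At most one end can feed the other. Suppressing the index $i$, define
$$\alpha_{uv}=\frac{\mathbb E[y_u\mathbf 1\{u\text{ can feed }v\}]}{x_u},\qquad r_{uv}=\frac{\min(\alpha_{uv},\alpha_{vu})}{\alpha_{uv}},\qquad z_{uv}=r_{uv}\,x_v\,y_u\,\mathbf 1\{u\text{ can feed }v\},$$
with $r_{uv}=0$ if $\alpha_{uv}=0$. The expectation includes the choice of seeds, so $r_{uv}\in[0,1]$ is a deterministic number defined from the earlier steps.

If $z=z_{uv}>0$, we decrease $Z_u$ by $p_iz$ and increase $Z_v$ in one of two ways:

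* by $\xi_iz$ if $v$ is not a carrier (a *gamble*);
* by $p_iz$ if $v$ is a carrier (a *transfer*).

Since $p_iz\le\epsilon Z_u$, carriers remain carriers. The total expected movement is
$$F=\sum_{i,(u,v)}p_i\,\mathbb E z_{uv}.$$

**Lemma 1** *Every carrier belongs to $S$, and $(W_i)$ is a martingale with $W_0=1$. At every step,*
$$\mathbb EZ_v=x_v^2,\qquad \mathbb Ez_{uv}=\mathbb Ez_{vu}=x_ux_v\min(\alpha_{uv},\alpha_{vu}),\qquad \alpha_{uv}\le1 .$$

**Proof.** By (F2), a new carrier arises only through a live step from someone who was a carrier at the start of the timestep. By induction, every carrier at the end of a timestep is active by then.

The total weight changes only in a gamble, and then by $(\xi_i-p_i)z$. So it is a martingale. The formula for $\mathbb Ez_{uv}$ follows from the definitions and is symmetric in $u,v$. Hence the expected inflow and outflow at each end are equal, and $\mathbb EZ_v$ keeps its initial value $x_v^2$. Finally, $\mathbb Ey_u=x_u$ gives $\alpha_{uv}\le1$. ∎

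### 4.2 Movement and Entropy

**Lemma 2** $(1-2\epsilon)F\le\log(\mathbb E|S|/k)$.

**Proof.** Let $\varphi_v(t)=t\log(x_v/t)$, with $\varphi_v(0)=0$. This function is concave, with derivative $\log(x_v/t)-1$. Put $H=\sum_v\varphi_v(Z_v)$. Consider a step with $p=p_i$ and $z=z_{uv}>0$, and let $L=\log(1/y_u)$ before the step.

The weight of $u$ stays above $(1-\epsilon)$ times its old value. Its term in $H$ therefore decreases by at most
$$pz\,(L-\log(1-\epsilon)-1)\le pz\,(L-1+2\epsilon).$$

The term of $v$ increases by at least $pzL$ in conditional expectation. In a gamble, the expected increase is $pz\log(x_v/z)$, and $z\le x_vy_u$. In a transfer, the new value of $y_v$ is at most $(1/4+1/10)y_u\le y_u/e$, so the derivative is at least $L$ throughout the increase.

Summing over steps, $\mathbb EH$ increases by at least $(1-2\epsilon)F$. By Lemma 1, $\mathbb EH$ differs by a constant from $\mathbb E\sum_vZ_v\log(1/Z_v)$. The latter starts at $\log k$. Since $\mathbb E\sum_vZ_v=1$, Jensen's inequality bounds its final value by
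$$\log\mathbb E\sum_{v:Z_v>0}Z_v\cdot\frac1{Z_v}\le\log\mathbb E|S|.\qquad∎$$

**Lemma 3** *With all quantities taken just before step $i$,*
$$x^{\mathsf T}Px\le F+2\kappa(x)+8\sum_{i,(u,v)}p_ix_v\,\mathbb E\min(y_u,y_v)+2\sum_{i,(u,v)}p_ix_v\,\mathbb E[y_u\mathbf 1\{\text{(F3) fails}\}].$$

**Proof.** By Lemma 1,
$$\begin{aligned}x^{\mathsf T}Px-F&=\sum_i2p_ix_ux_v\max(1-\alpha_{uv},1-\alpha_{vu})\\&\le2\sum_{i,(u,v)}p_ix_ux_v(1-\alpha_{uv})=2\sum_{i,(u,v)}p_ix_v\,\mathbb E[y_u\mathbf 1\{u\text{ cannot feed }v\}].\end{aligned}$$

We consider the three conditions in turn. If (F1) fails, then $y_u\le4\min(y_u,y_v)$.

If (F2) fails in timestep $t$, then all the weight of $u$ arrived during that timestep, and none of it came from $v$. By Lemma 1, the expected amount arriving from $w$ in that timestep is at most $p^t_{uw}x_ux_w$. Hence
$$\mathbb E[y_u\mathbf 1\{\text{(F2) fails}\}]\le\sum_{w\ne v}p^t_{uw}x_w,$$
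and these cases contribute at most $2\kappa(x)$. The failures of (F3) give the last term. ∎

### 4.3 The Weighted Size of the Cascade

Our remaining estimates count a cascade in proportion to its final weight. The next lemma shows that this bias is limited.

**Lemma 4** *We have $\mathbb E[W_m|S|]\le2\sigma_k$ in (U), and $\mathbb E[W_m|S|]\le(1+\lambda)\sigma^*$ in (E).*

**Proof.** Let $R_i(u)$ be the set reachable from $u$ using only steps after $i$. Let $R_i^+(v)$ be the set reachable from $v$ using only timesteps later than that of step $i$. Each set includes its starting individual, and both are independent of $\mathcal F_i$. For a step $i$ with ends $u,v$, put
$$\gamma_i(u,v)=\mathbb E|R_i^+(v)\setminus R_i(u)|.$$

The set $R_{i-1}(u)$ equals $R_i(u)\cup R_i^+(v)$ if $\xi_i=1$, and equals $R_i(u)$ otherwise. Steps that do not have $u$ as an end leave this set unchanged. Telescoping over the steps at $u$ gives
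$$\sum_{i\ni u}p_i\gamma_i(u,v)=\mathbb E|R_0(u)|-1\le\sigma(\{u\}),\tag{1}$$
where $v$ denotes the other end of step $i$.

Suppose $u$ gambles on $v$ at step $i$. Then $u$ was active at the start of the timestep, so $R_i(u)\subseteq S$ for either value of $\xi_i$. Changing $\xi_i$ from $0$ to $1$ adds to $S$ only members of $R_i^+(v)\setminus R_i(u)$. On this event, therefore,
$$\mathbb E\big[(\xi_i-p_i)|S|\ \big|\ \mathcal F_{i-1}\big]\le p_i\gamma_i(u,v).$$

Expanding $W_m$ into its increments and using $\mathbb Ez_{uv}\le x_ux_v$, we obtain
$$\mathbb E[W_m|S|]\le\mathbb E|S|+\sum_{i,(u,v)}p_ix_ux_v\gamma_i(u,v).$$
In (U), $x_ux_v=1/n$, and (1) bounds the sum by $\sigma_1\le\sigma_k$. In (E), $\gamma_i(u,v)\le\sigma^*$ bounds it by $\lambda\sigma^*$. ∎

### 4.4 The Average Degree Bound

In this subsection we work in (U). Suppose an individual of weight $a$ feeds one of weight $b$ at a step of probability $p$. Then
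$$b\le a/4,\qquad z\le a,\qquad p\le1/10.$$
In particular the largest weight never increases, so all weights are at most $1/k$. Let $Z_v^*$ be the *peak* of $v$, that is, the largest weight it ever has. We show that few individuals have a high peak.

**Lemma 5** *Let $\tau\le m$ be a stopping time and $h\ge1$ an integer. Let $Y$ be the $h$-th largest peak among individuals who are not carriers at time $\tau$, or $0$ if there are fewer than $h$ of them. Then $\mathbb E[Y\mid\mathcal F_\tau]\le36W_\tau/h$.*

**Proof.** Condition on $\mathcal F_\tau$ throughout. For $\theta>0$ define
$$g(t)=\min(t,\theta)^2,\qquad f(t)=\int_0^t2\min(s,2\theta)\,ds .$$
The function $f$ is convex and satisfies $f(t)\le\min(t^2,4\theta t)$. Let $\Phi_i=\sum_vf(Z_v)$ after step $i$. Let $G_i$ be the sum, over steps $\tau+1,\dots,i$, of the increase of $g(Z_v)$ at the individual $v$ being fed. An individual who rises from weight $0$ to weight at least $\theta$ contributes at least $\theta^2$. Hence
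$$Y\ge\theta\quad\text{implies}\quad G_m\ge h\theta^2.\tag{2}$$

We claim that the increments at every step $i>\tau$ satisfy
$$\mathbb E[\Delta G_i\mid\mathcal F_{i-1}]\le-\tfrac54\,\mathbb E[\Delta\Phi_i\mid\mathcal F_{i-1}].\tag{3}$$

In a gamble, $a-pz\ge0.9z$. By convexity, the expected change of $\Phi$ is at most
$$p\,[f(z)-2z\min(0.9z,2\theta)].$$
If $0.9z\ge2\theta$, this equals $-4p\theta^2$. Otherwise it is at most $-0.8pz^2$. Both are at most $-0.8\,p\,g(z)$, and $p\,g(z)$ is the expected increase of $G$.

In a transfer, the new weights $a',b'$ satisfy $b'\le0.35a\le a'/2$. Convexity gives
$$\Delta\Phi_i\le\int_b^{b'}\big(f'(t)-f'(a')\big)\,dt .$$
The integrand is nonpositive. For $t\le\theta$ it is at most $-2t$, because $f'(a')\ge4t$. Thus $\Delta\Phi_i\le-(g(b')-g(b))=-\Delta G_i$. This proves (3).

First take $\theta=1$. Then $\Phi_\tau\le W_\tau^2$. The conditional variance of the increment of $W$ in a gamble is at most $pz^2=p\,g(z)$. Summing (3) gives
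$$\mathbb EW_m^2\le W_\tau^2+\tfrac54\Phi_\tau\le\tfrac94W_\tau^2.\tag{4}$$

Now let $\theta$ be arbitrary. We have $\Delta G_i\le\theta W_i$ and $\Phi_i\le4\theta W_i$. So (3) gives $\mathbb E[G_m-G_{i-1}\mid\mathcal F_i]\le6\theta W_i$. Since $G$ is nondecreasing and $W$ is a martingale,
$$\mathbb EG_m^2\le2\,\mathbb E\sum_{i>\tau}\Delta G_i\,(G_m-G_{i-1})\le12\theta\,\mathbb E\sum_{i>\tau}\Delta G_i\,W_i=12\theta\,\mathbb E[G_mW_m].$$

The Cauchy–Schwarz inequality and (4) yield $\mathbb EG_m^2\le(18\theta W_\tau)^2$. By (2) and Markov's inequality,
$$\Pr(Y\ge\theta)\le\min\Big\{1,\Big(\frac{18W_\tau}{h\theta}\Big)^2\Big\}.$$
Integrating over $\theta$ proves the lemma. ∎

**Lemma 6** *With $u,v$ the ends of step $i$ and weights taken just before it,*
$$\sum_ip_i\,\mathbb E\min(Z_u,Z_v)\le288\,\Lambda(\sigma_k).$$

**Proof.** Sort the peaks as $\zeta_1\ge\dots\ge\zeta_n$, and put $\zeta_{n+1}=0$. The ties among the $j$ individuals with the highest peaks sum to at most
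$$\binom j2\delta(j)\le\sum_{l=2}^j(l-1)\delta(l).$$
Summation by parts gives
$$\begin{aligned}\sum_ip_i\min(Z_u,Z_v)&\le\sum_{\{u,v\}}P_{uv}\min(Z_u^*,Z_v^*)\\&\le\sum_{j=2}^n(\zeta_j-\zeta_{j+1})\sum_{l=2}^j(l-1)\delta(l)=\sum_{j=2}^n(j-1)\delta(j)\zeta_j.\end{aligned}\tag{5}$$

We claim that
$$\mathbb E\zeta_j\le\frac{72}{j}\,\mathbb E\big[W_m\mathbf 1\{|S|\ge\lfloor j/2\rfloor\}\big].\tag{6}$$
If $j<2k$, the expectation on the right is $1$, while $\zeta_j\le1/k\le2/j$.

Otherwise, let $B$ be the event that the number of carriers reaches $\lfloor j/2\rfloor$. Let $\tau$ be the first time it does so, with $\tau=m$ outside $B$. Outside $B$ we have $\zeta_j=0$. On $B$ there are exactly $\lfloor j/2\rfloor$ carriers at time $\tau$, because carriers are added one at a time. So at least $\lceil j/2\rceil$ of the $j$ highest peaks belong to other individuals. Lemma 5 gives
$$\mathbb E\zeta_j\le\frac{72}j\,\mathbb E[W_\tau\mathbf 1_B]=\frac{72}j\,\mathbb E[W_m\mathbf 1_B].$$
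Carriers belong to $S$, so (6) follows.

By (6), the expectation of (5) is at most
$$72\,\mathbb E\Big[W_m\sum_{j=2}^{2|S|+1}\delta(j)\Big]=72\,\mathbb E[W_m\Lambda(2|S|)].$$
Now $\mathbb EW_m=1$ and $\Lambda$ is concave with $\Lambda(0)=0$. Jensen's inequality and Lemma 4 bound this by $72\Lambda(4\sigma_k)\le288\Lambda(\sigma_k)$. ∎

**Proof of Theorem 1.** In (U), condition (F3) never fails, and $x_v\min(y_u,y_v)=\min(Z_u,Z_v)$. Each step occurs twice in the sum of Lemma 3. Lemmas 2, 3 and 6 give
$$c\le\frac{\log(\sigma_k/k)}{1-2\epsilon}+2\kappa+16\cdot288\,\Lambda(\sigma_k).$$
Let $\epsilon\to0$. ∎

### 4.5 The Spectral Bound

**Proof of Theorem 2.** We work in (E) and bound the two sums in Lemma 3. As before, $Z_v^*$ is the peak of $v$.

For the first sum, $x_v\min(y_u,y_v)\le Z_v^*\mathbf 1\{u\text{ is a carrier}\}$. By (F3), there are never more than $M$ carriers other than a given carrier $v$. A peak is at most the initial weight plus all the weight received, so
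$$\mathbb E\sum_vZ_v^*\le1+F\le1+\lambda.$$
With its factor $8$, the first sum is thus at most $8\beta M(1+\lambda)$.

For the second sum, once (F3) fails the weights never change again, and $|S|\ge M$. Using $\sum_vP_{uv}x_v=\lambda x_u$ and then Lemma 4, we bound it, with its factor $2$, by
$$2\lambda\,\mathbb E[W_m\mathbf 1\{|S|\ge M\}]\le\frac{2\lambda(1+\lambda)\sigma^*}{M}.$$

Take $M=\sqrt{\lambda\sigma^*/(4\beta)}$. The two bounds add up to $8(1+\lambda)\sqrt{\lambda\beta\sigma^*}$. Apply Lemma 2 with $\mathbb E|S|\le\sigma^*$ and let $\epsilon\to0$.

For the last assertion, either $\sigma^*\ge e^\lambda$, or the middle term is at most $8\sqrt{\beta(1+\lambda)^3e^\lambda}=o(1)$. ∎

## 5 Slow and Fast Timelines

### 5.1 A Slow Timeline

**Proof of Theorem 3(a).** Order the contacts uniformly at random. A path of $\ell$ contacts is increasing with probability $1/\ell!$. By the union bound, the mean of $\sigma_1$ over orderings is at most
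$$\frac1n\sum_{\ell\ge0}\frac{\mathbf 1^{\mathsf T}P^\ell\mathbf 1}{\ell!}\le e^\lambda .$$
Some ordering is at most the mean, and $\sigma_k\le k\sigma_1$. ∎

### 5.2 An Upper Bound for Every Timeline

**Proof of Theorem 3(b).** List the contacts $1,\dots,m$ consistently with time. Let $A_i$ be the symmetric matrix with the probability of contact $i$ in its two positions and zeros elsewhere. Put $A(t)=A_i$ on $(i-1,i]$, and solve
$$X'(t)=A(t)X(t),\qquad X(0)=n^{-1/2}\mathbf 1 .$$
The expansion of $e^{A_m}\cdots e^{A_1}$ has nonnegative terms and includes the probability of every increasing path. Hence $\sigma_1\le n^{-1/2}\mathbf 1^{\mathsf T}X(m)\le\|X(m)\|_2$.

Let $J=\lfloor\log\|X(m)\|_2\rfloor$. For $0\le j\le J$, let $t_j$ be the first time at which $\|X\|_2=e^j$. For $j\ge1$ put $B_j=\int_{t_{j-1}}^{t_j}A(t)\,dt$. Every coordinate of $X$ is nondecreasing, so coordinatewise
$$X(t_j)\le X(t_{j-1})+B_jX(t_j).$$
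Taking norms gives $\|B_j\|_F\ge1-1/e$. The matrices $B_j$ are nonnegative, and their sum is entrywise at most $P$. Therefore
$$J(1-1/e)^2\le\sum_j\|B_j\|_F^2\le\|P\|_F^2 .$$
It follows that $\log\sigma_1\le J+1\le1+3\|P\|_F^2$. ∎

### 5.3 A Fast Timeline

**Proof of Theorem 3(c).** Here $c=p(n-1)\ge500$. Let $q\ge3$ be the largest odd integer not exceeding $c/130$. Choose $q$ disjoint blocks of $\lceil40/p\rceil\le41/p$ individuals each. Together they contain at most $n/3$ individuals. Divide the others into sets $V_{\rm in}$ and $V_{\rm out}$, each of size at least $n/4$.

Put $\ell=\min\{\binom q2,\lfloor\log_2(1/p)\rfloor\}$. The complete graph on the blocks is Eulerian. So there is a sequence of blocks $D_0,\dots,D_\ell$ in which consecutive blocks differ and no unordered pair of blocks is consecutive twice. Schedule the contacts one at a time, in these stages:

1. all contacts between $V_{\rm in}$ and $D_0$;
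2. for $j=1,\dots,\ell$, all contacts between $D_{j-1}$ and $D_j$;
3. all contacts between $D_\ell$ and $V_{\rm out}$;
4. all remaining contacts.

Take a seed $s\in V_{\rm in}$ and put $Y_{-1}=\{s\}$. For $0\le j\le\ell$, let $Y_j$ consist of the members of $D_j$ having a live contact with $Y_{j-1}$. They are all active by the end of the corresponding stage, and different values of $j$ use different contacts.

Suppose $|Y_{j-1}|\ge2^j$. Since $p2^j\le1$, each member of $D_j$ joins $Y_j$ independently with probability at least $p2^j/2$. So $|Y_j|$ has conditional mean at least $20\cdot2^j$. By the Chernoff bound, $|Y_j|\ge2^{j+1}$ except with probability at most $e^{-8\cdot2^j}$. These failure probabilities sum to less than $1/2$.

If no failure occurs, each member of $V_{\rm out}$ is activated with probability at least $p2^\ell/2$. Averaging over seeds and using $np\ge64$,
$$\sigma_1\ge\frac14\cdot\frac12\cdot\frac n4\cdot\frac{p2^\ell}2=\frac{np\,2^\ell}{64}\ge\min\Big\{2^{\binom q2},\frac n{128}\Big\}.$$
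Finally, $q\ge c/260$ and $\binom q2\ge q^2/3$. ∎

## 6 Dynamic vs Aggregate

### 6.1 The Worst Case for Regular Aggregates

**Corollary 1** *For a regular aggregate, let $\sigma_k^-$ be the minimum of $\sigma_k$ over serial timelines. Then*
$$k\,e^{\,c-C\Lambda(ke^c)}\le\sigma_k^-\le k\,e^c .$$
*In particular, suppose $\Lambda(ke^c)\to0$, which holds if $\beta ke^c\to0$. Then $\sigma_k^-=(1-o(1))ke^c$, and a random ordering attains this minimum asymptotically on average.*

**Proof.** The upper bounds are Theorem 3(a). Apply Theorem 1 to a minimizing timeline and use $\Lambda(\sigma_k^-)\le\Lambda(ke^c)$. ∎

### 6.2 Thresholds for Linear Spread

**Corollary 2** *Fix $\epsilon>0$ and let $n\to\infty$.*

*(a) Consider regular aggregates for which the second largest eigenvalue of $P$ is at most $\mu$, where $0\le\mu=o(1)$. If $c\ge(1+\epsilon)\log n$, then every serial timeline has*
$$\sigma_1\ge\Big(\frac{\epsilon}{2C(1+\epsilon)}-o(1)\Big)n.$$
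*If $c\le(1-\epsilon)\log n$, then some serial timeline has $\sigma_1\le n^{1-\epsilon}$.*

*(b) Consider complete networks. If $c\le\frac14\sqrt{\log n}$, then every timeline has $\sigma_1=O(n^{3/8})$. If $c\ge\sqrt{(\log n)/c_0}$, then for large $n$ some serial timeline has $\sigma_1\ge n/128$.*

**Proof.** For a set $U$ of size $j$, the spectral decomposition gives $\mathbf 1_U^{\mathsf T}P\mathbf 1_U\le cj^2/n+\mu j$. Hence $\delta(j)\le2c/n+\mu/(j-1)$, and for $M\ge1$,
$$\Lambda(M)\le\frac{2cM}n+\mu(1+\log M).$$
Since $\sigma_1\le n$, Theorem 1 gives
$$\frac{2Cc\,\sigma_1}{n}\ge c-(1+C\mu)\log n-C\mu .$$
Dividing by $c$ proves the first claim of (a). The second is Theorem 3(a). Part (b) follows from Theorem 3(b) and (c), since $\|P\|_F^2\le2c^2$ for a complete network. ∎

Part (a) includes the complete network, with $\mu=0$. For $c=O(\log n)$, it also includes $d$-regular graphs with second adjacency eigenvalue $O(\sqrt d)$ and probability $c/d$ on each edge, provided $d/\log^2n\to\infty$.

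The complete network thus has three different scales, shown in Table 1.

**Table 1: Threshold for linear expected spread from a random seed in the complete network**

| Scenario | Threshold for $c$ |
|---|---|
| Static cascade on the aggregate (classical) | $1$ |
| Best timeline | $\Theta(\sqrt{\log n})$ |
| Random ordering [3] | $(1+o(1))\log n$ |
| Worst serial timeline | $(1+o(1))\log n$ |

### 6.3 Why the Corrections Are Needed

**Concurrency.** If all contacts of the complete network occur in one timestep, then $\sigma_1=1+c$. So Theorem 1 needs a term such as $\kappa$.

**Density.** Take an $L$-regular bipartite graph of girth greater than $h2^L+1$. Replace each vertex by $h$ individuals, and each edge by all $h^2$ contacts between the two groups, with probability $1$. Then $c=hL$. Split the original graph into $L$ perfect matchings and schedule their contacts serially, one matching after another. Each matching at most doubles the number of groups reached, so $\sigma_1\le h2^L$.

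A set of $j\le h2^L+1$ individuals projects to a forest, so it contains at most $hj$ contacts. For these $j$ we get $\delta(j)\le\min\{1,2h/(j-1)\}$, and therefore
$$\Lambda(\sigma_1)\le h+2hL\log2\le3c .$$
As $h\to\infty$ we have $\log\sigma_1=o(c)$. Thus $C$ cannot be replaced by a constant below $1/3$. Every group in this range has average internal degree at most $2c/L$. So the sum over sizes in $\Lambda$ also cannot be replaced by the largest such degree.

**Symmetry.** A directed acyclic network can be scheduled so that no increasing path has two edges [4]. The restriction to undirected contacts is therefore essential.

## 7 Conclusions and Future Work

The experiments in [7] showed that a static cascade on the aggregate is a poor guide to the dynamic cascade. We have shown that the aggregate nevertheless gives a guarantee for every serial timeline of undirected contacts. The guarantee is asymptotically exact for regular aggregates with sufficiently weak ties. It also locates the sharp worst-case threshold for linear expected spread on regular aggregates with vanishing second eigenvalue.

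The guarantee can be used without any timing data. Theorem 1 applies to the subnetwork induced by any set of at least $k$ individuals. Choosing the seeds at random from that set gives the same inequality for every serial timeline, with the set's average internal weighted degree in place of $c$.

Several questions remain. Our bounds concern expectations, and the constant $C$ is too large for them to be informative on small populations. We have not determined the constant in the best-case threshold. We also do not know whether every ordering of the complete network has $\sigma_1=(1-o(1))n$ when $c/\log n\to\infty$. Finally, models with recovery depend on the gaps between contacts as well as their order, and will require further ideas.
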